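# A SHORT PROOF OF THE EDGE-RECOVERY THEOREMS FOR NONCONVEX REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of nonconvex potential functions and a large enough regularization parameter, Nikolova proved that every difference at a local minimizer of a regularized least-squares cost is either below a small threshold or above a larger one. For potentials that are smooth at zero, the difference operators must be linearly independent. We prove the smooth and nonsmooth cases together, with the original constants, from one identity showing that the cost would otherwise be strictly concave along a segment. The cost is never differentiated. The same identity gives a gap, located further from zero, for smooth potentials with negative second derivative there and dependent operators. We also reprove the companion theorems on global minimizers, which concern noise-free data, bounded potentials, and an injective observation operator. They follow from the fact that the restoration error tends to zero at both low and high contrast.

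**Key words.** image restoration, edge recovery, nonconvex regularization, local minimizers, lower bound theory

**AMS subject classifications.** 49K30, 49N45, 90C26, 94A08

## 1. Introduction

A signal or image observed through a matrix $A\in\mathbb R^{q\times p}$ is often estimated from data $y\in\mathbb R^q$ by minimizing

$$\mathcal F_y(x)=\|Ax-y\|^2+\beta\sum_{i\in J}\varphi(g_i^Tx),\qquad J=\{1,\dots,r\}.\tag{1.1}$$

Here $\beta>0$, the difference operators $g_i^T$ are the rows of a matrix $G\ne0$, and $\varphi$ is a potential function (PF). The main result of Nikolova [3] is that suitable nonconvex PFs forbid differences of intermediate size. More precisely, there are $\theta_0<\theta_1$ such that, *for every $y$ and every local minimizer $\hat x$ of $\mathcal F_y$,*

$$\text{either}\quad|g_j^T\hat x|\le\theta_0\quad\text{or}\quad|g_j^T\hat x|\ge\theta_1\qquad\forall j\in J.\tag{1.2}$$

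This requires $\beta$ to exceed an explicit bound and, if $\varphi$ is smooth, the $g_i$ to be linearly independent. The PF satisfies H1, H2, and one of H3 and H4 below. These assumptions are numbered as in [3], with monotonicity understood in the weak sense.

**H1.** *$\varphi$ is even, $\varphi(t)>\varphi(0)=0$ for $t\neq0$, and $\varphi$ is nondecreasing and $\mathcal C^2$ on $(0,\infty)$.*

**H2.** *$\varphi''$ is negative somewhere in $(0,\infty)$ and tends to $0$ at infinity.*

**H3** (smooth case). *$\varphi$ is $\mathcal C^2$ on $\mathbb R$. For some $0<\tau<\mathcal T<\infty$, the function $\varphi''$ is nonnegative on $[0,\tau]$, nonpositive on $[\tau,\infty)$, nonincreasing on $(\tau,\mathcal T)$, and nondecreasing on $(\mathcal T,\infty)$.*

**H4** (nonsmooth case). *$\varphi'(0^+)>0$, and $\varphi''$ is nonpositive and nondecreasing on $(0,\infty)$.*

The two cases are Theorems 3.1 and 3.3 of [3]. They are proved separately, by testing a Hessian in a chosen direction. In the nonsmooth case the Hessian is that of an auxiliary cost restricted to a subspace. Second-order conditions also underlie the bounds of Chen, Xu, and Ye [2] for sparse vectors and those of Chen, Ng, and Zhang [1] under box constraints. Isotropic models are treated by Zeng and Wu [7]. Wu, Lin, and Zhao [5] give a first-order argument for an $\ell_1$ data term, and refer to the earlier second-order proof for least-squares.

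We keep the directions of [3], which define the constants in the theorem. Along them we use concavity in place of optimality conditions. Concavity along coordinate lines is a familiar tool for separable penalties; see, e.g., Soubies, Blanc-Féraud, and Aubert [4]. Our observation is that it works for (1.1), whatever the behavior of $\varphi$ near zero, once the *small* differences are held fixed.

Theorems 4.1 and 4.4 of [3] describe the global minimizers when the original image is a scaled characteristic function. Their proofs use the implicit function theorem, a two-pixel minimization, a count of edges, and a reduction to a scalar equation. The second and third of these steps reappear in [6, Theorem 6.1]. We replace all four by comparing the minimizer with zero and with the original image. The latter comparison is standard and appears in [3, Remark 4]. We retain a cancellation in it that is discarded there.

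**Outline of the paper.** Section 2 illustrates the idea in one variable. Section 3 proves the main theorem, and section 4 proves the theorems on global minimizers. Section 5 compares the proofs with the original ones. The appendix proves an extension that is not used elsewhere. No result of [3] is assumed. Its separate propositions on the truncated quadratic and "0-1" PFs are not revisited.

**Notation.** Norms are Euclidean or spectral, and $e_j$ is the $j$th canonical vector. For $\Sigma\subset\Omega=\{1,\dots,p\}$, the indicator vector is $\mathbb 1_\Sigma$, and $\mathbb 1=\mathbb 1_\Omega$. *Under H4 we set $\tau=\mathcal T=0$ and read $\varphi''(\mathcal T)$ as $\varphi''(0^+)$, which may be $-\infty$.* In both cases $\varphi$ is then concave on $(\tau,\infty)$, and H2 gives $\varphi''(\mathcal T)<0$.

## 2. Illustration in one variable

The cost $(x-y)^2+\beta\varphi(x)$ differs from $x^2+\beta\varphi(x)$ by an affine function. Whatever $y$ is, it therefore has no local minimizer in an open interval on which $x^2+\beta\varphi(x)$ is strictly concave. This remains true after adding terms that are concave on that interval.

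Convex terms can destroy the gap. The PF $\varphi(t)=t^2/(1+t^2)$ satisfies H1–H3 with $\tau=1/\sqrt3$ and $\mathcal T=1$. Consider

$$\mathcal F_y(x)=(x-y)^2+\beta\Phi(x),\qquad\Phi(x)=\varphi(x)+5\varphi(x/3),$$

which has the form (1.1) with $r=6$. Since $\Phi''(1)=-\frac12+\frac{27}{50}>0$, the point $x=\mathcal T$ is a strict local minimizer when $y=1+\frac\beta2\Phi'(1)$, for every $\beta$. The obstruction comes from the small differences $x/3$, so we shall move only in directions that leave the small differences unchanged.

## 3. Differences are either shrunk or enhanced

### 3.1. Concavity along a segment

Given $x\in\mathbb R^p$ and $j\in J$, we consider directions $v$ such that

$$g_j^Tv=1,\qquad g_i^Tv=0\ \text{ whenever }\ |g_i^Tx|\le\tau.\tag{3.1}$$

**Theorem 3.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be any even function that is concave on $(\tau,\infty)$, where $\tau\ge0$. Let $x,j,v$ satisfy (3.1), and let $c\ge\|Av\|^2$. If $\psi(t)=\beta\varphi(t)+ct^2$ is strictly concave near $|g_j^Tx|$, then $x$ is not a local minimizer of any $\mathcal F_y$.*

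*Proof.* With $t_i=g_i^Tx$, we have

$$\mathcal F_y(x+sv)=\psi(t_j+s)+\Big[\|Ax-y+sAv\|^2-c(t_j+s)^2\Big]+\beta\sum_{i\ne j}\varphi(t_i+s\,g_i^Tv).\tag{3.2}$$

Since $\psi$ is even, the first term is strictly concave near $s=0$. The bracket is a concave polynomial, because its coefficient of $s^2$ is $\|Av\|^2-c\le0$. Each term of the sum is constant if $|t_i|\le\tau$, and concave near $s=0$ otherwise. Hence (3.2) is strictly concave near $s=0$ and has no local minimum there. ∎

### 3.2. The main theorem

The constant $\mu$ of [3] is defined as follows.

- Under H3, with the $g_i$ linearly independent, $\mu$ is the largest norm of the vectors $v=G^T(GG^T)^{-1}e_j$, $j\in J$. These satisfy $Gv=e_j$.
- Under H4, take the shortest solution $v$ of (3.1) for each pair $(x,j)$ with $g_j^Tx\neq0$. A solution exists, namely $x/(g_j^Tx)$, and only finitely many systems (3.1) occur. Then $\mu$ is the largest norm of these shortest solutions, as in [3, (3.18)].

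In both cases, by definition,

$$|g_j^Tx|>\tau\quad\Longrightarrow\quad\text{(3.1) has a solution with }\|v\|\le\mu.\tag{3.3}$$

We call $(\theta_0,\theta_1)$ a *pair of thresholds* if $\tau<\theta_0<\mathcal T<\theta_1<\infty$ under H3, or if $0=\theta_0<\theta_1<\infty$ under H4.

**Theorem 3.2** ([3, Theorems 3.1 and 3.3]). *Let $\varphi$ satisfy H1 and H2. Assume either H3 with $\{g_i:i\in J\}$ linearly independent, or H4 with $G$ arbitrary. Put $M=2\mu^2\|A^TA\|$.*

(i) *If $\beta>M/|\varphi''(\mathcal T)|$, then (1.2) holds for some pair of thresholds. When $\varphi''(0^+)=-\infty$, this covers every $\beta>0$.*

(ii) *Let $\theta>\tau$, $\theta\neq\mathcal T$, be such that $\varphi''(\theta)<0$ and $\varphi''$ is strictly monotone near $\theta$. If $\beta\ge M/|\varphi''(\theta)|$, then (1.2) holds for a pair of thresholds with $\theta_1=\theta$ if $\theta>\mathcal T$, and with $\theta_0=\theta$ if $\theta<\mathcal T$.*

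*Proof.* The function $\beta\varphi(t)+\frac M2t^2$ is strictly concave near each point of the open set

$$C=\{t>\tau:\ \beta\varphi''(t)+M<0\}.$$

By (3.3) and Theorem 3.1 with $c=M/2$, no local minimizer has $|g_j^T\hat x|\in C$. It remains to find thresholds with $(\theta_0,\theta_1)\subset C$.

*Statement* (i). Here $\beta\varphi''(\mathcal T)+M<0$, so $C$ contains every $t>\tau$ close enough to $\mathcal T$.

*Statement* (ii). The monotonicity of $\varphi''$, which is strict near $\theta$, gives $\beta\varphi''(t)<\beta\varphi''(\theta)\le-M$ for $t=\mathcal T$ and for all $t$ strictly between $\mathcal T$ and $\theta$. Thus (i) applies, and the threshold on the same side of $\mathcal T$ as $\theta$ can be replaced by $\theta$. ∎

*Remark 1.* The proof excludes all of $C$, so it also gives the explicit thresholds in [3, (3.5) and (3.25)].

### 3.3. Smooth potential functions and dependent operators

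For images the $g_i$ are usually dependent. In this situation [3, section 3.1] treats only the differences on the boundary of a homogeneous region that is entirely surrounded by larger differences. The example in section 2 shows that independence cannot simply be dropped from Theorem 3.2. However, Theorem 3.1 still gives a gap for all differences, provided that it is placed further from zero.

**Proposition 3.3.** *For every $G$ there are constants $L\ge1$ and $\nu>0$, depending only on $G$, with the following property. If $\varphi$ satisfies H1 and $\varphi''\le0$ on $(\tau,\infty)$, then every local minimizer $\hat x$ of every $\mathcal F_y$ satisfies*

$$|g_j^T\hat x|\le L\tau\quad\text{or}\quad\beta\,|\varphi''(g_j^T\hat x)|\le2\nu^2\|A^TA\|\qquad\forall j\in J.$$

*If each $g_i^Tx$ is the difference of two entries of $x$, one can take $L=p-1$ and $\nu=\sqrt p/2$.*

In particular, if $L\tau<\theta_0<\theta_1$ and $\varphi''<0$ on $[\theta_0,\theta_1]$, then (1.2) holds for all large enough $\beta$.

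## 4. The global minimizer at low and high contrast

Throughout this section $A^TA$ is invertible, and $\varphi$ satisfies H1 and the following bound.

**H5.** *$\varphi\le1$ on $\mathbb R$.*

Fix $z\in\mathbb R^p$. For the original image $hz$, with contrast $h\ge0$, noise-free data give the cost

$$F_h(x)=\|A(x-hz)\|^2+\beta\sum_{i\in J}\varphi(g_i^Tx).$$

This function is coercive and lower semicontinuous, so it has global minimizers. Let $\hat x_h$ be any of them, and put

$$u_h=\hat x_h-hz,\qquad J_0=\{i\in J:g_i^Tz=0\},\qquad J_1=J\setminus J_0.$$

### 4.1. The restoration error

**Theorem 4.1.** *Let $A^TA$ be invertible, and assume H1 and H5. For any $G$ and $z$, we have $u_h\to0$ both as $h\to0$ and as $h\to\infty$, uniformly over the choice of $\hat x_h$.*

*Proof.* The first limit follows from $\|Au_h\|^2\le F_h(\hat x_h)\le F_h(0)=h^2\|Az\|^2$.

For the second, start from $F_h(\hat x_h)\le F_h(hz)$. The terms indexed by $J_0$ are nonnegative on the left and zero on the right, so

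$$\|Au_h\|^2\le\beta\sum_{i\in J_1}\Big[\varphi(h\,g_i^Tz)-\varphi(h\,g_i^Tz+g_i^Tu_h)\Big].\tag{4.1}$$

The right side is at most $\beta r$, so the $u_h$ are uniformly bounded. As $h\to\infty$, both arguments in each bracket therefore tend uniformly to infinity in magnitude. By H1 and H5, $\varphi(t)$ has a finite limit as $|t|\to\infty$. Hence every bracket tends to zero, and so does $u_h$. ∎

### 4.2. Recovery of a characteristic function

We now specialize to first-order differences.

**H6.** *Each $g_i^Tx$ equals $\gamma_i(x[i_1]-x[i_2])$ for some $\gamma_i>0$ and some pair $\{i_1,i_2\}\subset\Omega$. Moreover, $\ker G=\mathbb R\mathbb 1$.*

A subset of $\Omega$ is *connected* if any two of its points are joined by a chain of such pairs lying within the subset.

**Theorem 4.2.** *Let $A^TA$ be invertible, and assume H1, H5, and H6. Let $z=\mathbb 1_\Sigma$, where $\Sigma$ and $\Sigma^c=\Omega\setminus\Sigma$ are nonempty.*

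(i) *For any $0<\theta_0<\theta_1$ there are $h_0,h_1>0$ such that*

$$\begin{aligned}0\le h<h_0&\ \Longrightarrow\ |g_i^T\hat x_h|\le\theta_0\ \ \forall i\in J,\\ h\ge h_1&\ \Longrightarrow\ |g_i^T\hat x_h|\le\theta_0\ \ \forall i\in J_0\quad\text{and}\quad|g_i^T\hat x_h|\ge\theta_1\ \ \forall i\in J_1.\end{aligned}$$

(ii) *Suppose that, for some $\theta_1>0$, every nonzero difference of every $\hat x_h$ has magnitude at least $\theta_1$. Then there are $h_0,h_1>0$ such that*

$$\begin{aligned}0\le h<h_0&\ \Longrightarrow\ \hat x_h=h\zeta\mathbb 1,\quad\text{where}\quad\zeta=(A\mathbb 1)^TA\mathbb 1_\Sigma/\|A\mathbb 1\|^2,\\ h\ge h_1&\ \Longrightarrow\ g_i^T\hat x_h=0\ \ \forall i\in J_0\quad\text{and}\quad|g_i^T\hat x_h|\ge\theta_1\ \ \forall i\in J_1.\end{aligned}$$

(iii) *In the setting of (ii), let $\Sigma$ and $\Sigma^c$ be connected. For $h\ge h_1$ we have $\hat x_h=\hat s_h\mathbb 1_\Sigma+\hat c_h\mathbb 1$ with $0<\hat s_h\le h$. Moreover, $\hat s_h-h\to0$ and $\hat c_h\to0$ as $h\to\infty$.*

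*Remark 2.* Statement (i) contains [3, Theorem 4.1], and statements (ii) and (iii) contain [3, Theorem 4.4]. At high contrast, both of those theorems also require $\frac{\sharp J_1}{\sharp J_1+1}\le\varphi(\theta_1)<1$. That condition leads to a closed formula for $h_1$ in the original proofs, but the stated conclusions hold without it. Statement (i) does not need the gap (1.2) either. The hypothesis of (ii) is the conclusion of Theorem 3.2 under H4.

*Proof. Statement* (i). Apply Theorem 4.1 to $g_i^T\hat x_h=h\,g_i^Tz+g_i^Tu_h$.

*Statement* (ii). Use (i) with $\theta_0=\theta_1/2$, so that every difference of magnitude at most $\theta_0$ vanishes. This proves the claim for $h\ge h_1$. For $h<h_0$ it gives $\hat x_h\in\ker G=\mathbb R\mathbb 1$, and the unique minimizer of $c\mapsto F_h(c\mathbb 1)=\|cA\mathbb 1-hA\mathbb 1_\Sigma\|^2$ is $h\zeta$.

*Statement* (iii). Pairs inside $\Sigma$ or inside $\Sigma^c$ have their index in $J_0$. By (ii), $\hat x_h$ is thus constant on each of these sets, which gives its form. Theorem 4.1 applied to $u_h=(\hat s_h-h)\mathbb 1_\Sigma+\hat c_h\mathbb 1$ gives both limits. Since $J_1\ne\emptyset$ by H6, (ii) also gives $\hat s_h\ne0$.

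Suppose that $\hat s_h\notin[0,h]$, and replace $\hat x_h$ by $\hat x_h-\varepsilon u_h$ with $\varepsilon>0$ small. This reduces the magnitude of the jump, so the regularization term does not increase. It also multiplies the positive data term by $(1-\varepsilon)^2$, which contradicts minimality. ∎

## 5. Conclusion: comparison of the proofs

The main theorem rests on the identity (3.2). For a $\mathcal C^2$ cost, this identity detects the same negative curvature as the Hessian test in [3], so the saving in the smooth case alone is modest. The gain is that (3.2) needs no regularity. The nonsmooth case then requires no auxiliary cost, no ball on which that cost is smooth, and no constrained second-order condition. Both statements of both original theorems come from one argument, which also applies to dependent operators.

For global minimizers, (4.1) is used twice: first to bound the error, and then to show that it vanishes. This removes the implicit function theorem, the two-pixel problem, the edge count, and the scalar stationarity equation. It also removes the hypothesis on $\varphi(\theta_1)$ that the edge count required.

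## 6. Appendix

**Proof of Proposition 3.3.** Let $S\subset J$ and $j\in J$. If $g_j$ lies in the span of $\{g_i:i\in S\}$, fix a representation $g_j=\sum_{i\in S}a_ig_i$. Otherwise, fix a vector $v$ with $g_j^Tv=1$ and $g_i^Tv=0$ for $i\in S$. There are finitely many pairs $(S,j)$, so we can choose $L\ge1$ bounding all the sums $\sum|a_i|$ and $\nu>0$ bounding all the norms $\|v\|$.

Given a local minimizer $\hat x$, take $S=\{i:|g_i^T\hat x|\le\tau\}$. In the first case, $|g_j^T\hat x|\le L\tau$. In the second case, $|g_j^T\hat x|>\tau$ and $v$ satisfies (3.1). Theorem 3.1 with $c=\nu^2\|A^TA\|$ then forces $\beta\varphi''(g_j^T\hat x)+2c\ge0$. This is the claimed inequality, because $\varphi''(g_j^T\hat x)\le0$.

Now let $g_i^Tx=x[i_1]-x[i_2]$ for all $i$, and regard $S$ as the edge set of a graph on $\Omega$. If a path in this graph joins $j_1$ to $j_2$, then $g_j$ is a signed sum of at most $p-1$ vectors $g_i$ with $i\in S$. Otherwise, let $\Sigma$ be the component of $j_1$ and take

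$$v=\mathbb 1_\Sigma-\frac{\sharp\Sigma}{p}\,\mathbb 1,$$

a centered version of the direction used in [3, section 3.1]. Then $g_j^Tv=1$, $g_i^Tv=0$ for $i\in S$, and $\|v\|^2=\sharp\Sigma\,(p-\sharp\Sigma)/p\le p/4$. ∎
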